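# Sharp Trade-offs between Prediction and Reliability in Gaussian Process Modeling of a Deterministic Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process emulator supplies a predictor and a confidence interval, both governed by one regularization parameter. For noisy observations of a function of Sobolev smoothness $\nu$ in $d$ variables, Wang (2021) proved that no predetermined parameter of order $n^\alpha$ gives both an optimal predictor and an $L_2$-strongly-reliable interval. We determine the trade-off over all data-driven choices of the parameter. For $p>2$, an optimal predictor rules out even $L_p$-weak reliability, and we find the exact order of the best compromise. For $p=2$, optimality and reliability on balls of radius $a_n$ are compatible if and only if $a_n=O(n^{\nu/(2\nu+d)})$. Below this threshold, an explicit rule gives the nominal coverage rate without inflating the interval. Above it, every optimal rule has worst-case coverage rate tending to zero. We also prove Wang's conjecture on predetermined parameters, and obtain the exact order of unreliability when the parameter is estimated by maximum likelihood.

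## 1 Introduction

Expensive stochastic simulators are routinely replaced by Gaussian process emulators. The mean response of a simulator is a fixed function, so the Gaussian process is only a working model. One would like to know whether this model can predict efficiently and also report its own error correctly.

Wang (2021) studied this question for a function in the reproducing kernel Hilbert space of the correlation function. In the noisy case, he took uniformly distributed inputs, a maximum likelihood estimate of the variance, and a predetermined regularization parameter $\mu\asymp n^\alpha$. His Theorems 4.1 and 4.2 show that the predictor is optimal only for $\alpha=d/(2\nu+d)$, and that the interval is then not $L_2$-strongly-reliable. He conjectured that it is weakly reliable at this exponent and strongly reliable for smaller nonnegative exponents. He left open fixed designs and the selection of $\mu$ by maximum likelihood or other criteria. The present work settles the conjecture, covers quasi-uniform designs, and gives matching upper and lower bounds over all selection rules.

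Several earlier results are close to ours. For predetermined regularization, Yang, Bhattacharya and Pati (2017) study pointwise coverage. Tuo and Zou (2024) find the orders of the pointwise variance and worst-case bias, and show that these balance at a different parameter from the $L_2$-optimal one. Li, Zhang and Lin (2023) bound the expected error from below when the regularization is small. Noiseless observations, which we do not consider, are treated by Karvonen et al. (2020).

For data-driven regularization, Szabó, van der Vaart and van Zanten (2013) analyze the likelihood estimate of the prior scale in the white noise model. Sniekers and van der Vaart (2015) prove coverage at the design points, for inflated credible sets and under a polished tail condition. Szabó, van der Vaart and van Zanten (2015) show, again in the white noise model, that likelihood selection of the prior smoothness can destroy coverage, while selection by an estimate of the bias gives honest inflated credible balls. Our rule adapts their idea, which builds on Robins and van der Vaart (2006). Cai, Low and Ma (2014) construct adaptive wavelet bands with average coverage.

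It is also known that testing rates limit the size of honest confidence balls (Baraud, 2004; Cai and Low, 2006; Robins and van der Vaart, 2006). Such bounds do not by themselves answer our question, since an accurate predictor could come with a wide interval. We show that Gaussian process modeling excludes this, however its regularization parameter is chosen.

Section 2 gives the setting and a summary. Sections 3 and 4 treat predetermined and data-driven parameters, respectively, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Gaussian process modeling

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. Volumes and the norms $\|\cdot\|_p$ refer to Lebesgue measure on $\Omega$, normalized to have mass one. We observe
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$ is unknown. Let $\Psi$ be a stationary correlation function.

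**Condition 2.1.** For some $\nu>d/2$, the spectral density of $\Psi$ lies between two positive multiples of $(1+|\omega|^2)^{-\nu}$.

**Condition 2.2.** The design $X=(x_1,\dots,x_n)$ is of one of two kinds.

- The points are i.i.d., independent of the noise, with a density on $\Omega$ bounded away from zero and infinity.
- The points are deterministic and quasi-uniform, so that the fill distance and the minimal separation are both of order $n^{-1/d}$.

Both conditions are assumed throughout. The reproducing kernel Hilbert space $\mathcal H$ of $\Psi$ on $\Omega$ is then $H^\nu(\Omega)$, with an equivalent norm (Wendland, 2005, Chapter 10). Put $\mathcal B(a)=\{f:\|f\|_{\mathcal H}\le a\}$.

Let $Y=(y_i)_i$, $R=(\Psi(x_i-x_j))_{ij}$ and $r(x)=(\Psi(x-x_i))_i$. We write the regularization parameter as $\mu=n\lambda$. The predictor and the smoother matrix are
$$\hat f_\lambda(x)=r(x)^T(R+n\lambda I)^{-1}Y,\qquad S_\lambda=R(R+n\lambda I)^{-1}.$$

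### 2.2 Maximum likelihood estimation

Given $\lambda$, the maximum likelihood estimate of the process variance is $Y^T(R+n\lambda I)^{-1}Y/n$. Fix $\beta\in(0,1)$ and let $q$ be the standard normal $(1-\beta/2)$-quantile. The confidence interval is $\hat f_\lambda(x)\pm\hat c_\lambda(x)$, where
$$\hat c_\lambda(x)^2=q^2\,\frac{Y^T(R+n\lambda I)^{-1}Y}{n}\,\{1-r(x)^T(R+n\lambda I)^{-1}r(x)\}.$$
Maximizing the likelihood over $\lambda$ as well amounts to minimizing
$$\ell(\lambda)=n\log\{Y^T(I-S_\lambda)Y\}-\log\det(I-S_\lambda).\tag{2.1}$$

### 2.3 Reliability of confidence intervals

A *rule* is any measurable function $\hat\lambda=\hat\lambda_n(X,Y)$ with values in $[0,\infty)$. For $2\le p<\infty$, define
$$\mathcal M(\hat\lambda,a)=\sup_{f\in\mathcal B(a)}\mathbb E\|f-\hat f_{\hat\lambda}\|_2^2,\qquad 
\mathcal R_p(\hat\lambda,a)=\sup_{f\in\mathcal B(a)}\Big(\mathbb E\big\|(f-\hat f_{\hat\lambda})/\hat c_{\hat\lambda}\big\|_p^p\Big)^{1/p}.$$
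The expectations are over the noise and the design. A rule is *optimal* if $\mathcal M(\hat\lambda,1)=O(n^{-2\nu/(2\nu+d)})$, which is the minimax rate (Stone, 1982).

Following Wang (2021), the interval is *$L_p$-weakly-reliable* if $\mathcal R_p(\hat\lambda,1)=O(1)$. It is *$L_p$-strongly-reliable* if $\mathcal R_p(\hat\lambda,a_n)=O(1)$ for some $a_n\to\infty$. His definition also requires the maximal width to tend to zero. This holds in probability for every interval that we show to be reliable; see (B.2).

We also use the *coverage rate*
$$\mathrm{CR}(\hat\lambda,f)=\mathrm{Vol}\{x\in\Omega:|f(x)-\hat f_{\hat\lambda}(x)|\le\hat c_{\hat\lambda}(x)\}.$$

### 2.4 Problem settings and summary of results

Put $N_\lambda=\lambda^{-d/(2\nu)}$, the order of the effective number of parameters, and
$$\lambda_*=n^{-\frac{2\nu}{2\nu+d}},\qquad N_*=N_{\lambda_*}=n\lambda_*=n^{\frac d{2\nu+d}},\qquad a_*=n^{\frac{\nu}{2\nu+d}},\qquad \underline\lambda=\Big(\frac{\log^3n}{n}\Big)^{2\nu/d}.$$
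We prove the following.

1. For predetermined $\mu\asymp n^\alpha$, the critical exponent for $L_p$-reliability is $d/(p\nu+d)$.
2. Among all optimal rules, the smallest order of $\mathcal R_p(\hat\lambda,1)$ is $N_*^{1/2-1/p}$.
3. An optimal rule with $\mathcal R_2(\hat\lambda,a_n)=O(1)$ exists exactly when $a_n=O(a_*)$.
4. Maximum likelihood over $[\underline\lambda,1]$ is optimal, but has $\mathcal R_p(\hat\lambda,1)\asymp N_*^{1-1/p}$.

All bounds are for sufficiently large $n$. The positive constants $c,C$, and those implicit in $\asymp$, may change between occurrences. They depend only on $\Psi,\Omega,\beta,\sigma,p$, the constants in Condition 2.2, and the parameters $K,\kappa$ where these appear.

## 3 When the regularization parameter is predetermined

We begin with the exact order of the standardized error.

**Theorem 3.1.** *Let $2\le p<\infty$. Uniformly over deterministic $\lambda$ with $\log^3n\le N_\lambda\le n/\log^3n$ and over $0<a\le\lambda^{-1/2}$,*
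$$\mathcal R_p(\lambda,a)\asymp 1+a\sqrt{n\lambda}\,N_\lambda^{-1/p}.$$

When $\mu\asymp n^\alpha$, the second term has order $a\,n^{\{\alpha(p\nu+d)-d\}/(2p\nu)}$. Since $\mathcal R_p$ is nondecreasing in $a$, we obtain the following classification.

**Corollary 3.1.** *Let $\mu\asymp n^\alpha$ with $1-2\nu/d<\alpha<1$. The interval is $L_p$-weakly-reliable if and only if $\alpha\le d/(p\nu+d)$. It is $L_p$-strongly-reliable if and only if $\alpha<d/(p\nu+d)$.*

The case $p=2$ proves both parts of Wang's conjecture. For $\alpha>d/(2\nu+d)$, he showed that $\mathcal R_2(\lambda,1)^2$ grows at least as an unspecified power of $n$. Theorem 3.1 identifies the exponent as $\{\alpha(2\nu+d)-d\}/(2\nu)$.

## 4 When the regularization parameter is chosen from the data

### 4.1 The trade-off for an arbitrary rule

Let $m_p=n^{pd/(2p\nu+2d)}$. Thus $m_2=N_*$, and $m_p/N_*\to\infty$ for $p>2$.

**Theorem 4.1.** *Let $2\le p<\infty$ and let $K$ be a sufficiently large constant. Uniformly over $N_*\le m\le m_p$,*
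$$\inf\big\{\mathcal R_p(\hat\lambda,1):\ \mathcal M(\hat\lambda,1)\le Km/n\big\}\asymp (m_p/m)^{\nu/d+1/p},$$
*where the infimum is over all rules. The lower bound holds for every fixed $K>0$.*

At $m=N_*$, the right-hand side equals $N_*^{1/2-1/p}$.

**Corollary 4.1.** *Let $p>2$. No optimal rule gives an $L_p$-weakly-reliable interval. The best order of $\mathcal M(\hat\lambda,1)$ compatible with $L_p$-weak reliability is $m_p/n$.*

The corollary applies to cross-validation, likelihood methods and every other criterion, including those that sometimes choose to interpolate.

### 4.2 The threshold for $L_2$-reliability

Call a radius $A=A_n\ge1$ *admissible* if
$$\lambda_A:=(nA^2)^{-4\nu/(4\nu+d)}\ge\underline\lambda.$$
This holds when $A\le n^{\nu/d-1/4-\delta}$ for a fixed $\delta>0$. Since $\nu/d-1/4>\nu/(2\nu+d)$, admissible radii extend beyond $a_*$ by a power of $n$.

**Theorem 4.2.** *(i) Let $K$ be a sufficiently large constant. Uniformly over admissible $A$,*
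$$\inf\big\{\mathcal R_2(\hat\lambda,A):\ \mathcal M(\hat\lambda,1)\le K\lambda_*\big\}\asymp 1+(A/a_*)^{d/(4\nu+d)}.$$
*In particular, an optimal rule with $\mathcal R_2(\hat\lambda,a_n)=O(1)$ exists if and only if $a_n=O(a_*)$.*

*(ii) If $a_n/a_*\to\infty$, every optimal rule satisfies $\inf_{f\in\mathcal B(a_n)}\mathbb E\,\mathrm{CR}(\hat\lambda,f)\to0$.*

For comparison, the optimal predetermined choice has $\mathcal R_2(\lambda_*,a)\asymp a$ for $1\le a\le a_*$. A suitable rule keeps this quantity bounded on the whole range.

To define the rule, fix $\kappa>0$ and an admissible $A$. Put
$$\rho=\max\{1,(A/a_*)^{2d/(4\nu+d)}\},\qquad W=S_{\lambda_A},\qquad G_\lambda=(I-S_\lambda)^2W,$$
$$\tilde\sigma^2=\frac{Y^T(I-W)Y}{\operatorname{tr}(I-W)},\qquad T_\lambda=Y^TG_\lambda Y-\tilde\sigma^2\operatorname{tr}G_\lambda.$$
The statistic $T_\lambda$ estimates the sum of the squared biases at the design points. Let $\Lambda$ consist of the numbers $2^{-j}\lambda_*$, $j=0,1,\dots$, that are at least $\lambda_A$. Define $\tilde\lambda$ to be the largest $\lambda\in\Lambda$ with
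$$T_\lambda\le\kappa\,\tilde\sigma^2\rho N_\lambda,\tag{4.1}$$
and put $\tilde\lambda=\min\Lambda$ if there is none.

**Theorem 4.3.** *(i) The rule satisfies $\mathcal M(\tilde\lambda,1)\le C\lambda_*$ and $\mathcal R_2(\tilde\lambda,A)\le C\sqrt\rho$.*

*(ii) If $A\le a_*$, then $\mathcal M(\tilde\lambda,a)\le Ca^{2d/(2\nu+d)}\lambda_*$ for all $1\le a\le A$.*

*(iii) There is $\kappa_0>0$, not depending on $\sigma$, such that for $\kappa\le\kappa_0$ and $A=o(a_*)$,*
$$\inf_{f\in\mathcal B(A)}\mathbb P\{\mathrm{CR}(\tilde\lambda,f)\ge1-\beta\}\to1.$$

For example, take $A=a_*/\log n$ and $\kappa\le\kappa_0$. The rule then uses neither $\sigma$ nor $\|f\|_{\mathcal H}$. Its predictor is optimal, and its unmodified interval is $L_2$-strongly-reliable and attains the nominal coverage rate. No self-similarity or polished tail condition is needed.

### 4.3 The unreliability of maximum likelihood

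Let $\hat\lambda_{\rm ML}$ be the smallest minimizer of (2.1) on $[\underline\lambda,1]$. In terms of $\mu$, the search interval has a lower endpoint tending to zero and upper endpoint $n$.

**Theorem 4.4.** *The rule $\hat\lambda_{\rm ML}$ is optimal, and for every $2\le p<\infty$,*
$$\mathcal R_p(\hat\lambda_{\rm ML},1)\asymp N_*^{1-1/p}.$$

Thus maximum likelihood is worse than the best optimal rule by a factor of order $\sqrt{N_*}$ for every $p$. In particular, it loses the $L_2$-weak reliability of the predetermined choice $\lambda_*$.

**Remark 4.1.** For $p=2$, this is a failure of uniformity. For each fixed nonzero $f\in\mathcal B(1)$, the expected squared $L_2$ norm of the standardized error stays bounded; see Appendix F.

## 5 Conclusions and discussion

The conflict between optimality and reliability found by Wang (2021) takes two forms once the regularization parameter may depend on the data. For $p>2$, it is already present on the unit ball and no rule removes it. For $p=2$, it can be removed up to radius $n^{\nu/(2\nu+d)}$ and no further, and maximum likelihood does not remove it.

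We have kept the correlation function fixed and assumed Gaussian noise. The constant $\kappa_0$ is not computed numerically, and Theorem 4.4 concerns the stated search interval. The trade-off when the length-scale or smoothness is also estimated is not addressed here.

# Appendix

## A Notation

Write $|\cdot|$ for the Euclidean norm, $\epsilon=(\epsilon_i)_i$, $F=(f(x_i))_i$ and $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$. Define
$$J_\lambda(g)=\|g\|_n^2+\lambda\|g\|_{\mathcal H}^2,\qquad u_\lambda(x)=(R+n\lambda I)^{-1}r(x),\qquad U_\lambda v=u_\lambda(\cdot)^Tv,\qquad b_\lambda=f-U_\lambda F,$$
$$s_\lambda(x)^2=\frac{1-r(x)^Tu_\lambda(x)}{n\lambda},\qquad \tau_\lambda^2=\frac{Y^T(I-S_\lambda)Y}{n},\qquad B_\lambda=F^T(I-S_\lambda)F.$$
For $\lambda>0$, we have $f-\hat f_\lambda=b_\lambda-U_\lambda\epsilon$ and $\hat c_\lambda=q\tau_\lambda s_\lambda$. The following standard relations hold for every design:
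$$ns_\lambda(x)^2=\sup_{g\ne0}\frac{g(x)^2}{J_\lambda(g)},\qquad s_\lambda(x_i)^2=(S_\lambda)_{ii},\tag{A.1}$$
$$s_\lambda(x)^2=|u_\lambda(x)|^2+\frac1{n\lambda}\sup_{f\in\mathcal B(1)}b_\lambda(x)^2,\tag{A.2}$$
$$nJ_\lambda(U_\lambda v)=v^TS_\lambda v,\qquad |U_\lambda v(x)|^2\le s_\lambda(x)^2\,v^TS_\lambda v,\tag{A.3}$$
$$\|b_\lambda\|_{\mathcal H}\le\|f\|_{\mathcal H},\qquad n\|b_\lambda\|_n^2=F^T(I-S_\lambda)^2F\le B_\lambda\le n\lambda\|f\|_{\mathcal H}^2.\tag{A.4}$$
For (A.1), note that $\Psi(x-x')-r(x)^Tu_\lambda(x')$ is the reproducing kernel for the squared norm $J_\lambda/\lambda$. The supremum in (A.2) equals $1-2u_\lambda^Tr+u_\lambda^TRu_\lambda$. The remaining relations follow by expansion, using (A.1) and $F^TR^{-1}F\le\|f\|_{\mathcal H}^2$.

The matrices $S_\lambda$ commute, lie between $0$ and $I$, and decrease in $\lambda$. Moreover,
$$\lambda\partial_\lambda S_\lambda=-S_\lambda(I-S_\lambda),\qquad \lambda\partial_\lambda u_\lambda=-(I-S_\lambda)u_\lambda.\tag{A.5}$$

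Put $[Z]_k=\{\mathbb E(|Z|^k\mid X)\}^{1/k}$. For a vector $v$ and a symmetric matrix $G$ not depending on the noise, the Gaussian moment bounds are
$$[v^T\epsilon]_k\le C_k|v|,\qquad [\epsilon^TG\epsilon-\sigma^2\operatorname{tr}G]_k\le C_k(\operatorname{tr}G^2)^{1/2}.\tag{A.6}$$
We also use Anderson's (1955) inequality: translating a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set.

An event is *negligible* if its probability is $O(n^{-k})$ for every $k$, uniformly in the parameters under consideration. An example is $\big||\epsilon|^2-n\sigma^2\big|>n^{2/3}$.

Negligible events may be discarded in upper bounds for $\mathcal M$ and $\mathcal R_p$, provided that the rule takes values in $[\underline\lambda,1]$ and the radius grows at most polynomially. Indeed, for such $\lambda$, (A.2) and $R\le nI$ give
$$|f-\hat f_\lambda|\le s_\lambda(\sqrt n\|f\|_{\mathcal H}+|\epsilon|),\qquad s_\lambda^2\le(n\underline\lambda)^{-1},\qquad \tau_\lambda^2\ge\underline\lambda|Y|^2/(2n).$$
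Anderson's inequality gives $\mathbb E|Y|^{-k}\le\mathbb E|\epsilon|^{-k}=O(1)$. Every fixed moment of the error and of the standardized error therefore grows at most polynomially, and the claim follows from the Cauchy–Schwarz inequality.

Finally, fix a smooth $\phi:\mathbb R^d\to[0,1]$ that is positive exactly on $(-1/2,1/2)^d$ and equals one on $[-1/4,1/4]^d$. Write $\phi_{z,h}=\phi((\cdot-z)/h)$. By convexity, a ball of radius $h\le1$ centered in $\Omega$ meets $\Omega$ in a set of volume of order $h^d$.

## B Proof of Theorem 3.1

We first state four lemmas, which are proved in Appendices G–I. The first two are standard in nature. Related norm comparisons and pointwise estimates appear in Tuo and Zou (2024).

**Lemma B.1.** *(a) For $g\in\mathcal H$, $\lambda>0$ and $2\le p\le\infty$,*
$$\|g\|_p^2\le CN_\lambda^{1-2/p}(\|g\|_2^2+\lambda\|g\|_{\mathcal H}^2).$$
*(b) If $h\le1$ and the open cubes of side $h$ centered at the points $z_j$ are disjoint, then $\|\sum_jv_j\phi_{z_j,h}\|_{\mathcal H}\le Ch^{d/2-\nu}|v|$.*

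Put $h_0=(\log^2n/n)^{1/d}$ and $\lambda_0=h_0^{2\nu}$, so that $\lambda_0=o(\underline\lambda)$. Call a design *regular* if every ball of radius $h_0$ centered in $\Omega$ contains between $cnh_0^d$ and $Cnh_0^d$ design points.

**Lemma B.2.** *For suitable constants in this definition, irregularity is negligible. For a regular design, every cube of side $h\ge h_0$ contains at most $Cnh^d$ design points, and for all $g\in\mathcal H$,*
$$\|g\|_2^2\le CJ_{\lambda_0}(g),\qquad \|g\|_n^2\le C(\|g\|_2^2+\lambda_0\|g\|_{\mathcal H}^2).$$

For a regular design and $\lambda\ge\underline\lambda$, these lemmas give
$$\|g\|_p^2\le CN_\lambda^{1-2/p}J_\lambda(g),\qquad 2\le p\le\infty.\tag{B.1}$$

**Lemma B.3.** *Let the design be regular and let $\lambda\ge\underline\lambda$.*

*(a) Both $s_\lambda(x)^2$ and the absolute values of the entries of $u_\lambda(x)$ are at most $CN_\lambda/n$. Also $\operatorname{tr}S_\lambda\le CN_\lambda$. If $\lambda\le1$, then $s_\lambda(x)^2\ge cN_\lambda/n$ on $\Omega$.*

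*(b) If $\lambda$ is below a sufficiently small constant, at least $cN_\lambda$ eigenvalues of $R$ are at least $n\lambda$. Hence $\operatorname{tr}S_\lambda^2\ge cN_\lambda-C$ for all $\lambda\ge\underline\lambda$.*

*(c) Let $\lambda\le1$ and $z\in\Omega$. There are $f\in\mathcal B(1)$ and $Q\subset\Omega$, neither depending on the design, such that $z\in Q$, $\mathrm{Vol}(Q)\ge c/N_\lambda$, and*
$$b_t(x)\ge c\sqrt{\lambda N_\lambda}\qquad\text{for all }x\in Q,\ t\ge\lambda.$$
*Consequently $|u_\lambda|\le\vartheta s_\lambda$ on $\Omega$ for a constant $\vartheta\in(0,1)$.*

*(d) Outside a negligible event, $\inf_{t\ge\underline\lambda}\tau_t^2\ge\sigma^2(1-C/\log^3n)$. The probability bound is uniform in $f$.*

*The constants in (a)–(c) do not depend on $\sigma$.*

In particular, on a regular design,
$$\sup_{t\ge\lambda}\|\hat c_t\|_\infty^2\le C\,\frac{|Y|^2}{n}\,\frac{N_\lambda}{n},\qquad\lambda\ge\underline\lambda.\tag{B.2}$$

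The next lemma bounds the realized error simultaneously for all small parameters. This is what allows arbitrary rules.

**Lemma B.4.** *There is $c_0>0$ such that, uniformly over $f\in\mathcal B(1)$ and $\log^3n\le N_\lambda\le n/\log^3n$,*
$$\mathbb P\Big\{\inf_{0\le t\le\lambda}\|f-\hat f_t\|_2^2\ge c_0N_\lambda/n\Big\}\to1.$$

We now prove the theorem.

*Upper bound.* By (A.4), $J_\lambda(b_\lambda)\le2\lambda a^2$. On a regular design, (B.1) and Lemma B.3(a) give
$$\|b_\lambda/s_\lambda\|_p\le Ca\sqrt{n\lambda}\,N_\lambda^{-1/p}.$$
By (A.2) and (A.6), $\mathbb E\|U_\lambda\epsilon/s_\lambda\|_p^p\le C$. Lemma B.3(d) completes the upper bound. Without dividing by $s_\lambda$, the same estimates give the classical bound
$$\mathcal M(\lambda,1)\le C(\lambda+N_\lambda/n).\tag{B.3}$$

*Lower bound.* We have $n\tau_\lambda^2\le2B_\lambda+2|\epsilon|^2$ and $B_\lambda\le n\lambda a^2\le n$. Hence $\|\hat c_\lambda\|_\infty^2\le CN_\lambda/n$ with probability tending to one. Lemma B.4 with $f=0$ now gives $\mathcal R_p(\lambda,a)\ge c$.

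Next take $a$ times the function in Lemma B.3(c). On a regular design,
$$\|b_\lambda\|_p\ge ca\sqrt{\lambda N_\lambda}\,N_\lambda^{-1/p}.$$
At least one of $\|b_\lambda\pm U_\lambda\epsilon\|_p$ is at least $\|b_\lambda\|_p$. By symmetry of the noise, $\|f-\hat f_\lambda\|_p\ge\|b_\lambda\|_p$ with conditional probability at least $1/2$. Dividing by the bound on $\hat c_\lambda$ gives the second term in the theorem. ∎

## C Proof of Theorem 4.1

Put $\zeta_t=\epsilon^TS_t\epsilon-\sigma^2\operatorname{tr}S_t$. The following lemma is proved in Appendix J.

**Lemma C.1.** *For a regular design, $\lambda\ge\underline\lambda$ and every $k\ge1$:*

*(a) $\big[\sup_{t\ge\lambda}|U_t\epsilon(x)|\big]_k\le C_k\sqrt{N_\lambda/n}$ for each $x\in\Omega$;*

*(b) $\big[\sup_{t\ge\lambda}|\zeta_t|\big]_k\le C_k\sqrt{N_\lambda}$ and $\big[\sup_{\underline\lambda\le t\le\lambda}|\zeta_t|/N_t\big]_k\le C_kN_\lambda^{-1/2}$;*

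*(c) $\big[\sup_{\underline\lambda\le t\le1}|\epsilon^T(I-S_t)F|/\sqrt{B_t}\big]_k\le C_k\log n$ if $F\ne0$.*

The order claimed in the theorem equals $\sqrt n\,m^{-\nu/d-1/p}$ and is at least one. For the upper bound, choose the deterministic $\lambda$ with $N_\lambda=m$. Then $\lambda\le\lambda_*\le m/n$, so (B.3) and Theorem 3.1 apply.

For the lower bound, suppose that $\mathcal M(\hat\lambda,1)\le Km/n$. For $f$ and $\lambda$ as in Lemma B.4, that lemma and Markov's inequality give
$$\mathbb P(\hat\lambda\le\lambda)\le\frac{Km}{c_0N_\lambda}+o(1).\tag{C.1}$$
The $o(1)$ term does not depend on the rule.

Choose $N_\lambda=4Km/c_0$, and take $f,Q$ from Lemma B.3(c). By (C.1) and (B.2), with probability at least $3/4-o(1)$ the design is regular, $\hat\lambda>\lambda$, and $\|\hat c_{\hat\lambda}\|_\infty\le C\sqrt{m/n}$. By Lemma C.1(a) and Markov's inequality, with probability at least $3/4-o(1)$,
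$$\frac1{\mathrm{Vol}(Q)}\int_Q\sup_{t\ge\lambda}|U_t\epsilon|\le C\sqrt{m/n}.$$
This bound is $o(\sqrt{\lambda N_\lambda})$, because $n\lambda\ge cnm_p^{-2\nu/d}=cm_p^{2/p}\to\infty$.

With probability at least $1/2-o(1)$, both events occur. The average of $|f-\hat f_{\hat\lambda}|$ over $Q$ is then at least $c\sqrt{\lambda m}$. Hölder's inequality yields
$$\big\|(f-\hat f_{\hat\lambda})/\hat c_{\hat\lambda}\big\|_p\ge c\sqrt{n\lambda}\,m^{-1/p}\ge c\sqrt n\,m^{-\nu/d-1/p}.\qquad∎$$

## D Proof of Theorem 4.2

The upper bound is Theorem 4.3(i), proved independently in Appendix E. In both appendices we use
$$\Delta:=nA^2\lambda_A=N_{\lambda_A}^{1/2},\qquad \Delta/N_*=(A/a_*)^{2d/(4\nu+d)},\qquad \Delta\le\min(\sqrt n,\rho N_*).\tag{D.1}$$

For the lower bound we use Ingster's random-sign mixture (Ingster and Suslina, 2003). Let $h=\lambda_A^{1/(2\nu)}$, so that $h\ge h_0$ and $h^{-d}=\Delta^2$. Tile $\mathbb R^d$ by cubes of side $h$. Let $z_1,\dots,z_k$ be the centers of those meeting $\Omega$, so that $k\le Ch^{-d}$. For $e\in\{-1,1\}^k$, put
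$$f_e=\theta\sum_je_j\phi_{z_j,h},\qquad\theta=c_1Ah^\nu=c_1\sqrt{\Delta/n}.$$
By Lemma B.1(b), $f_e\in\mathcal B(A)$ if $c_1$ is small. Since $\phi$ is positive on the open cube,
$$\mathrm{Vol}\{|f_e|\le\delta\theta\}\le v(\delta),\tag{D.2}$$
where $v$ does not depend on $n$ or $e$, and $v(\delta)\to0$ as $\delta\to0$. In particular, $\|f_e\|_2\ge c\theta$.

Let $\mathbb P_0$ be the law of the data under $f=0$, and let $\bar{\mathbb P}$ be the uniform mixture of the laws under the $f_e$. Given a regular design, the likelihood ratio has second moment under $\mathbb P_0$ equal to
$$\prod_j\cosh\Big(\frac{\theta^2}{\sigma^2}\sum_i\phi_{z_j,h}(x_i)^2\Big)\le\exp(Ck\theta^4n^2h^{2d})\le C.$$
By the Cauchy–Schwarz inequality, $\bar{\mathbb P}(E)\le C\,\mathbb P_0(E)^{1/2}+o(1)$ for every event $E$ determined by the data.

Suppose that $\mathcal M(\hat\lambda,1)\le K\lambda_*$. For fixed $L\ge1$, define
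$$E_L=\{\|\hat f_{\hat\lambda}\|_2^2\le L\lambda_*,\ \ \|\hat c_{\hat\lambda}\|_\infty^2\le CL\lambda_*\}.$$
Markov's inequality, (C.1) with $m=N_*$ and $N_\lambda=LN_*$, and (B.2) give $\mathbb P_0(E_L^c)\le C/L+o(1)$. Hence
$$\bar{\mathbb P}(E_L^c)\le CL^{-1/2}+o(1).\tag{D.3}$$

Choose $L$ so that this probability is below $1/2$. On $E_L$, for every $e$,
$$\big\|(f_e-\hat f_{\hat\lambda})/\hat c_{\hat\lambda}\big\|_2\ge\frac{c\theta-\sqrt{L\lambda_*}}{\sqrt{CL\lambda_*}}.$$
Averaging over $e$ gives $\mathcal R_2(\hat\lambda,A)\ge c\sqrt{\Delta/N_*}-C$. Theorem 4.1 with $p=2$ also gives $\mathcal R_2(\hat\lambda,A)\ge c$. Together with (D.1), these prove the lower bound in (i). The assertion about arbitrary $a_n$ follows by monotonicity in the radius, since $a_*\log n$ is admissible.

For (ii), take $A=\min(a_n,a_*\log n)$, so that $\theta^2/\lambda_*\to\infty$. At every covered point, $|f_e|\le|\hat f_{\hat\lambda}|+\hat c_{\hat\lambda}$. By (D.2), (D.3) and Markov's inequality on $\Omega$,
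$$2^{-k}\sum_e\mathbb E_{f_e}\mathrm{CR}(\hat\lambda,f_e)\le v(\delta)+\frac{CL\lambda_*}{\delta^2\theta^2}+CL^{-1/2}+o(1).$$
Let $n\to\infty$, and then let $\delta\to0$ and $L\to\infty$. ∎

## E Proof of Theorem 4.3

Fix $f\in\mathcal B(A)$ and a regular design.

*Step 1: accuracy of $T_\lambda$.* By Lemma B.3(a), (A.4) and (D.1),
$$\operatorname{tr}W\le C\Delta^2=o(n),\qquad F^T(I-W)F\le\Delta\le\sqrt n.$$
Thus (A.6) gives $[\tilde\sigma^2-\sigma^2]_k\le C_kn^{-1/2}$. Outside a negligible event, we have $\sigma^2/2\le\tilde\sigma^2\le2\sigma^2$ and
$$n\|U_\lambda\epsilon\|_2^2\le CN_\lambda,\qquad \inf_x\hat c_\lambda(x)^2\ge cN_\lambda/n\qquad\text{for all }\lambda\in\Lambda.\tag{E.1}$$
The first inequality follows from (B.1), (A.3) and Lemma C.1(b). The second follows from Lemma B.3(a) and (d). We discard this negligible event.

Put $D_\lambda=F^TG_\lambda F$, so that $0\le D_\lambda\le B_\lambda$. With $0/0=0$, define
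$$Z_\lambda=\frac{2(F^TG_\lambda\epsilon)^2}{D_\lambda}+|\epsilon^TG_\lambda\epsilon-\tilde\sigma^2\operatorname{tr}G_\lambda|.$$
Expanding $T_\lambda$ and applying the arithmetic–geometric mean inequality gives
$$|T_\lambda-D_\lambda|\le D_\lambda/2+Z_\lambda.\tag{E.2}$$
Since $0\le G_\lambda\le W\le I$, we have $|G_\lambda F|^2\le D_\lambda$ and $\operatorname{tr}G_\lambda^2\le\operatorname{tr}G_\lambda\le C\Delta^2$. Hence
$$[Z_\lambda]_k\le C_k(1+\Delta+\Delta^2/\sqrt n)\le C_k\Delta.$$
The numbers $N_\lambda$, $\lambda\in\Lambda$, increase geometrically from $N_*$. Therefore
$$Z:=\frac{\Delta}{\rho N_*}+\sum_{\lambda\in\Lambda}\frac{Z_\lambda}{\rho N_\lambda}\qquad\text{satisfies}\qquad[Z]_k\le C_k\frac{\Delta}{\rho N_*}\le C_k.\tag{E.3}$$

*Step 2: the bias at $\tilde\lambda$.* If $\tilde\lambda$ satisfies (4.1), then (E.2) gives $D_{\tilde\lambda}\le2\rho N_{\tilde\lambda}(2\kappa\sigma^2+Z)$. Otherwise $\tilde\lambda<2\lambda_A$, and (A.4) gives $D_{\tilde\lambda}\le2\Delta$. For every $\lambda$,
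$$n\|b_\lambda\|_n^2=D_\lambda+F^T(I-S_\lambda)^2(I-W)F\le D_\lambda+\Delta,\qquad n\lambda_0\|b_\lambda\|_{\mathcal H}^2\le\Delta.$$
Lemma B.2 now yields
$$n\|b_{\tilde\lambda}\|_2^2\le C\rho N_{\tilde\lambda}(\kappa\sigma^2+Z),\tag{E.4}$$
where $C$ depends on neither $\kappa$ nor $\sigma$. Together, (E.1), (E.3) and (E.4) prove $\mathcal R_2(\tilde\lambda,A)^2\le C\rho$.

*Step 3: the prediction error.* Let $\|f\|_{\mathcal H}\le a$, where $1\le a\le A$. If $\tilde\lambda<\lambda_*$, then $\lambda=2\tilde\lambda$ belongs to $\Lambda$ and violates (4.1). By (E.2),
$$\kappa\sigma^2\rho N_\lambda/2\le\tfrac32n\lambda a^2+Z_\lambda.$$
Thus either $N_\lambda\le Cn\lambda a^2$ or $\rho N_\lambda\le CZ_\lambda$. The first alternative implies $N_\lambda\le Ca^{2d/(2\nu+d)}N_*$. The second implies $N_\lambda\le CZ_\lambda^2/(\rho^2N_\lambda)$. In all cases, including $\tilde\lambda=\lambda_*$,
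$$N_{\tilde\lambda}\le Ca^{2d/(2\nu+d)}N_*+C\sum_{\lambda\in\Lambda}\frac{Z_\lambda^2}{\rho^2N_\lambda}.\tag{E.5}$$
The sum has $[\cdot]_2$-norm at most $C\Delta^2/(\rho^2N_*)\le CN_*$.

For $a=1$, (A.4) and (B.1) give $\|b_{\tilde\lambda}\|_2^2\le C\tilde\lambda\le C\lambda_*$. With (E.1) and (E.5), this completes (i). If $A\le a_*$, then $\rho=1$, and (ii) follows from (E.1), (E.3)–(E.5) and the Cauchy–Schwarz inequality.

*Step 4: the coverage rate.* Let $A=o(a_*)$. Then $\rho=1$ for large $n$, and $Z\to0$ in probability, uniformly in $f$.

Put $V_\lambda=U_\lambda\epsilon/(\sigma s_\lambda)$. By Lemma B.3(c), each $V_\lambda(x)$ is a centered Gaussian variable with variance at most $\vartheta^2$. Let $\eta=(1-\vartheta)q/4$, and choose a Lipschitz function $\psi$ with
$$\mathbf 1\{|v|\ge q-2\eta\}\le\psi(v)\le\mathbf 1\{|v|>q-3\eta\}.$$
Since $q-3\eta>\vartheta q$, the variable $H_\lambda=\int_\Omega\psi(V_\lambda)$ has mean at most
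$$\beta':=\mathbb P\{\vartheta|N(0,1)|>q-3\eta\}<\beta.$$

By (B.1) and (A.3), $\|U_\lambda v\|_2\le C|v|/\sqrt n$. Lemma B.3(a) then shows that $H_\lambda$ is a $CN_\lambda^{-1/2}$-Lipschitz function of $\epsilon$. The Gaussian Poincaré inequality gives $\operatorname{Var}(H_\lambda\mid X)\le C/N_\lambda$. Consequently,
$$\mathbb P\Big\{\max_{\lambda\in\Lambda}H_\lambda>\frac{\beta+\beta'}2\ \Big|\ X\Big\}\le C\sum_{\lambda\in\Lambda}N_\lambda^{-1}\le C/N_*.$$

By Lemma B.3(d), $q\tau_{\tilde\lambda}\ge(q-\eta)\sigma$ with probability tending to one. Every uncovered point then satisfies $|V_{\tilde\lambda}|\ge q-2\eta$ or $|b_{\tilde\lambda}|\ge\eta\sigma s_{\tilde\lambda}$. Using (E.4) and Markov's inequality on $\Omega$,
$$1-\mathrm{CR}(\tilde\lambda,f)\le H_{\tilde\lambda}+C\eta^{-2}(\kappa+Z/\sigma^2),$$
with $C$ independent of $\kappa$ and $\sigma$. Choosing $\kappa_0$ so that $C\eta^{-2}\kappa_0=(\beta-\beta')/4$ proves (iii). ∎

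## F Proof of Theorem 4.4

Write $\hat\lambda=\hat\lambda_{\rm ML}$ and $L_\lambda=-\log\det(I-S_\lambda)$. We may restrict attention to regular designs and to $\big||\epsilon|^2-n\sigma^2\big|\le n^{2/3}$. By (A.5), Lemma B.3 and $-\log(1-s)\ge s+s^2/2$,
$$L_\lambda=\int_\lambda^\infty\operatorname{tr}S_t\,\frac{dt}t\le CN_\lambda,\qquad L_\lambda-\operatorname{tr}S_\lambda\ge c_2N_\lambda-C.\tag{F.1}$$

*Upper bounds.* Let $f\in\mathcal B(1)$. By Lemma C.1(b) and (c), outside a negligible event,
$$|\zeta_\lambda|\le(N_\lambda+N_*)/\log n,\qquad 2|\epsilon^T(I-S_\lambda)F|\le B_\lambda/2+N_*$$
for all $\lambda\in[\underline\lambda,1]$. Expand
$$Y^T(I-S_\lambda)Y=|\epsilon|^2-\sigma^2\operatorname{tr}S_\lambda-\zeta_\lambda+B_\lambda+2\epsilon^T(I-S_\lambda)F.\tag{F.2}$$
This is at least $|\epsilon|^2(1+v-w)\ge|\epsilon|^2(1+v)(1-w)$, where
$$v=\frac{B_\lambda}{2|\epsilon|^2},\qquad w=\frac{\sigma^2\operatorname{tr}S_\lambda+|\zeta_\lambda|+N_*}{|\epsilon|^2}.$$
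We have $v\le C$, because $B_\lambda\le|F|^2\le n$. Uniformly in $\lambda$, we also have $w=o(1)$ and $nw\le\operatorname{tr}S_\lambda+o(N_\lambda)+CN_*$. Thus (F.1) gives
$$\ell(\lambda)-n\log|\epsilon|^2\ge c(B_\lambda+N_\lambda)-CN_*.$$
At $\lambda=\lambda_*$, the left-hand side is at most $CN_*$, by (F.1), (F.2) and $B_{\lambda_*}\le N_*$. Hence
$$B_{\hat\lambda}+N_{\hat\lambda}\le CN_*.\tag{F.3}$$

In particular $\hat\lambda\ge c\lambda_*$. By (A.3) and (A.4),
$$J_{\lambda_*}(b_{\hat\lambda})\le C\lambda_*,\qquad J_{\lambda_*}(U_{\hat\lambda}\epsilon)\le C\epsilon^TS_{\hat\lambda}\epsilon/n\le C\lambda_*.$$
Now (B.1) gives
$$\|f-\hat f_{\hat\lambda}\|_p\le C\sqrt{\lambda_*}\,N_*^{1/2-1/p}.$$
The case $p=2$ proves optimality. Lemma B.3 gives $\hat c_{\hat\lambda}\ge cn^{-1/2}$, so $\mathcal R_p(\hat\lambda,1)\le CN_*^{1-1/p}$.

For a fixed $f\ne0$, Lemma B.2 and $R\le nI$ give $B_\lambda\ge\lambda|F|^2/2\ge c_fn\lambda$ for $\lambda\le1$. Then (F.3) implies $\hat\lambda\le C_f\lambda_*$, and so $\hat c_{\hat\lambda}^2\ge c_f\lambda_*$. This proves Remark 4.1.

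*Lower bound.* Fix $z\in\Omega$. Put $h=\lambda_*^{1/(2\nu)}$ and $f=\eta\sqrt{\lambda_*N_*}\,\phi_{z,h}$. For small $\eta\in(0,1)$, Lemma B.1(b) gives $f\in\mathcal B(1)$. By Lemma B.2,
$$\sum_i|f(x_i)|\le C\eta\sqrt n,\qquad |F|^2\le CN_*.$$
The entries of $S_\lambda$ are bounded in absolute value by $CN_\lambda/n$. Hence $F^TS_\lambda F\le C\eta^2N_\lambda$ for all $\lambda\ge\underline\lambda$.

By Lemma C.1(b), for every sufficiently small constant $\lambda'$, with probability at least $3/4$ we have $|\zeta_\lambda|\le\eta N_\lambda$ throughout $[\underline\lambda,\lambda']$. On this event,
$$Y^TS_\lambda Y\le\big(\sqrt{\epsilon^TS_\lambda\epsilon}+\sqrt{F^TS_\lambda F}\big)^2\le\sigma^2\operatorname{tr}S_\lambda+C\eta N_\lambda=o(n).\tag{F.4}$$
Since $|Y|^2=n\sigma^2(1+o(1))$, (F.1) gives
$$\ell(\lambda)-n\log|Y|^2\ge(c_2-C\eta-o(1))N_\lambda-C,\qquad\underline\lambda\le\lambda\le\lambda'.$$
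On the other hand, $\ell(1)-n\log|Y|^2\le L_1\le\operatorname{tr}R/n=1$. Choosing first $\eta$ and then $\lambda'$ small therefore forces $\hat\lambda>\lambda'$.

By (B.2), we then have $\|\hat c_{\hat\lambda}\|_\infty\le Cn^{-1/2}$. By (A.3), $S_{\hat\lambda}\le S_{\lambda'}$ and (F.4), we also have $\|\hat f_{\hat\lambda}\|_\infty\le Cn^{-1/2}$. With probability at least $3/4-o(1)$,
$$\big\|(f-\hat f_{\hat\lambda})/\hat c_{\hat\lambda}\big\|_p\ge c\sqrt n\,\|f\|_p-C\ge cN_*^{1-1/p}.\qquad∎$$

## G Proofs of Lemmas B.1 and B.2

The extension operator of Stein (1970, Chapter VI) is bounded from $H^k(\Omega)$ to $H^k(\mathbb R^d)$ for every integer $k\ge0$. By interpolation, it is also bounded at order $\nu$. We identify $g$ with its extension and write $\mathcal Fg$ for its Fourier transform.

*Lemma B.1.* Fourier inversion and the Cauchy–Schwarz inequality give
$$\|g\|_\infty^2\le C\int\frac{d\omega}{1+\lambda|\omega|^{2\nu}}\int(1+\lambda|\omega|^{2\nu})|\mathcal Fg(\omega)|^2\,d\omega.$$
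The first integral equals $CN_\lambda$. This proves (a) for $p=\infty$, and Hölder's inequality gives the other cases.

For (b), disjointness and scaling bound the $H^k(\mathbb R^d)$ norm by $C_kh^{d/2-k}|v|$ for every integer $k\ge0$. Interpolate between orders $0$ and $k>\nu$, and restrict to $\Omega$. ∎

*Lemma B.2.* Quasi-uniform designs are regular by a comparison of volumes, since $h_0n^{1/d}\to\infty$.

For random designs, take an $h_0/2$-net of $\Omega$ with $O(n)$ points. Balls of radii $h_0/2$ and $2h_0$ around the net points have expected counts of order $\log^2n$. By Chernoff's bound, all these counts are within a factor two of their means, except with probability $Cn\exp(-c\log^2n)$. Every ball of radius $h_0$ centered in $\Omega$ lies between two such balls, which proves regularity. The bound for cubes follows by covering.

For the norm comparisons, put $w(x)=\sup_{|y|\le1}|g(x+h_0y)-g(x)|$. Let $\chi$ be smooth, compactly supported and equal to one on the unit ball. The Sobolev embedding in $y$, followed by Plancherel's identity in $x$, gives
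$$\int_{\mathbb R^d}w^2\le C\int|\mathcal Fg(\omega)|^2\,k(h_0\omega)\,d\omega,\qquad k(\xi)=\big\|y\mapsto\chi(y)(e^{i\xi^Ty}-1)\big\|_{H^\nu(\mathbb R^d)}^2.$$
The function $k$ is continuous, vanishes at zero, and is $O(1+|\xi|^{2\nu})$. Hence for every $\delta>0$,
$$\|w\|_2^2\le\delta\|g\|_2^2+C_\delta\lambda_0\|g\|_{\mathcal H}^2.\tag{G.1}$$

If $|x-x_i|\le h_0$, then
$$g(x)^2\le2g(x_i)^2+2w(x)^2,\qquad g(x_i)^2\le2g(x)^2+2w(x)^2.$$
Sum over these indices $i$, integrate over $x\in\Omega$, and divide by $nh_0^d$. Regularity yields
$$\|g\|_2^2\le C(\|g\|_n^2+\|w\|_2^2),\qquad\|g\|_n^2\le C(\|g\|_2^2+\|w\|_2^2).$$
Insert (G.1) with $\delta$ sufficiently small. ∎

## H Proof of Lemma B.3

(a) The upper bounds on $s_\lambda$ and $\operatorname{tr}S_\lambda$ follow from (A.1) and (B.1) with $p=\infty$. Applying (A.3) to a coordinate vector bounds the $i$th entry of $u_\lambda(x)$ in absolute value by $s_\lambda(x)s_\lambda(x_i)$.

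For the lower bound, use $g=\phi_{x,h}$ in (A.1), with $h=\lambda^{1/(2\nu)}$. Here $g(x)=1$, and Lemmas B.1(b) and B.2 give $J_\lambda(g)\le Ch^d=C/N_\lambda$.

(b) For small $h$, the set $\Omega$ contains at least $ch^{-d}$ disjoint cubes of side $h$. On the span of the corresponding functions $\phi_{z_j,h}$, Lemma B.1(b) gives $\|g\|_2^2\ge ch^{2\nu}\|g\|_{\mathcal H}^2$. By Lemma B.2,
$$\|g\|_n^2\ge(c_3h^{2\nu}-\lambda_0)\|g\|_{\mathcal H}^2.$$
Choose $c_3h^{2\nu}=2\lambda$. The eigenvalues of $R$ are the squared singular values of the map $g\mapsto(g(x_i))_i$ from $\mathcal H$ to $\mathbb R^n$. The min–max principle proves the first assertion. Each of these eigenvalues contributes at least $1/4$ to $\operatorname{tr}S_\lambda^2$. For the remaining values of $\lambda$, the quantity $N_\lambda$ is bounded.

(c) Let $h=\delta\lambda^{1/(2\nu)}$ for a small constant $\delta$. Then $h\ge h_0$ for large $n$. For $f=\phi_{z,h}$, part (a) and Lemma B.2 give
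$$\|U_tF\|_\infty\le C(N_t/n)\,nh^d\le C\delta^d\le1/2,\qquad t\ge\lambda.$$
Thus $b_t\ge1/2$ on $Q=\Omega\cap\{\phi_{z,h}=1\}$, a set of volume at least $c/N_\lambda$. By Lemma B.1(b), multiplying $f$ by $c\sqrt{\lambda N_\lambda}$ puts it in $\mathcal B(1)$.

Since $z$ is arbitrary, (A.2) and part (a) now give
$$s_\lambda(z)^2-|u_\lambda(z)|^2\ge cN_\lambda/n\ge cs_\lambda(z)^2.$$

(d) Since $\tau_t$ increases with $t$, it suffices to take $t=\underline\lambda$. By Anderson's inequality, it suffices to take $f=0$. Then $n\tau_t^2$ has mean $\sigma^2(n-\operatorname{tr}S_t)\ge n\sigma^2(1-C/\log^3n)$. By (A.6), its deviation from the mean has $[\cdot]_k$-norm at most $C_k\sqrt n$. Markov's inequality finishes the proof. ∎

## I Proof of Lemma B.4

Condition on a regular design whose points are at least $n^{-3/d}$ apart. Under Condition 2.2, such designs have probability $1-O(1/n)$.

Let $V$ be the span of the eigenvectors of $R$ with eigenvalue at least $n\lambda$. By Lemma B.3(b), $k:=\dim V\ge cN_\lambda$. Fix $t\in[0,\lambda]$ and $v\in V$. The function $g=U_tv$ is the kernel interpolant of $w=S_tv\in V$, and $|w|\ge|v|/2$. Hence
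$$\|g\|_{\mathcal H}^2=w^TR^{-1}w\le\|g\|_n^2/\lambda.$$
Since $\lambda_0/\lambda\to0$, Lemma B.2 gives
$$\|g\|_2^2\ge c\|g\|_n^2\ge c|v|^2/n.$$
Therefore $U_t:\mathbb R^n\to L_2(\Omega)$ has at least $k$ squared singular values bounded below by $c/n$.

Project $b_t-U_t\epsilon$ onto the corresponding left singular vectors. This gives
$$\|f-\hat f_t\|_2^2\ge\frac cn\sum_{j=1}^k(\xi_j-t_j)^2,$$
where the $\xi_j$ are independent standard normal variables and the $t_j$ do not depend on the noise. Anderson's inequality and the Chernoff bound $\mathbb P(\chi_k^2\le k/4)\le e^{-k/4}$ yield
$$\mathbb P\{\|f-\hat f_t\|_2^2\le cN_\lambda/n\mid X\}\le e^{-cN_\lambda}.\tag{I.1}$$

It remains to make this bound simultaneous in $t$. Put $h=n^{-3/d}/\sqrt d$, and for $v\in\mathbb R^n$ let $g=\sum_iv_i\phi_{x_i,h}$. The reproducing property and Lemma B.1(b) give
$$|v|^2=\sum_iv_ig(x_i)\le(v^TRv)^{1/2}\|g\|_{\mathcal H}\le C(v^TRv)^{1/2}h^{d/2-\nu}|v|.$$
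The smallest eigenvalue of $R$ is thus at least $n^{-C}$.

The event $|Y|\le n$ has probability tending to one. On it, the derivative
$$\partial_t\hat f_t(x)=-n\,r(x)^T(R+ntI)^{-2}Y$$
is bounded by $n^{C'}$ for all $x\in\Omega$ and $t\ge0$. Apply (I.1) on a grid of $[0,\lambda]$ with spacing at most $n^{-C'-1}$. The union bound tends to zero, because the grid has polynomial size and $N_\lambda\ge\log^3n$. Passing to the nearest grid point changes $\|f-\hat f_t\|_2$ by at most $1/n=o(\sqrt{N_\lambda/n})$. ∎

## J Proof of Lemma C.1

Both $u_t$ and $S_t$ vanish as $t\to\infty$. By (A.5), (A.6) and Minkowski's inequality,
$$\Big[\sup_{t\ge\lambda}|U_t\epsilon(x)|\Big]_k\le C_k\int_\lambda^\infty|u_t(x)|\,\frac{dt}t,\qquad
\Big[\sup_{t\ge\lambda}|\zeta_t|\Big]_k\le C_k\int_\lambda^\infty(\operatorname{tr}S_t)^{1/2}\,\frac{dt}t.$$
Now (A.2) and Lemma B.3(a) give (a) and the first bound in (b). For the second bound in (b), apply the first on each interval $[2^j\underline\lambda,2^{j+1}\underline\lambda]$ with $j\ge0$ and $2^j\underline\lambda\le\lambda$, and sum the resulting geometric series.

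For (c), put $w_t=(I-S_t)F/\sqrt{B_t}$. Then $|w_t|\le1$. By (A.5), $0\le t\partial_tB_t\le B_t$ and $|t\partial_tw_t|\le3/2$. Therefore
$$\Big[\sup_{\underline\lambda\le t\le1}|w_t^T\epsilon|\Big]_k\le C_k\Big(1+\int_{\underline\lambda}^1\frac{dt}t\Big)\le C_k\log n.\qquad∎$$

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* 32, 528–551.

Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* 34, 202–228.

Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* 109, 1054–1070.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

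Karvonen, T., Wynne, G., Tronarp, F., Oates, C. J. and Särkkä, S. (2020). Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA J. Uncertain. Quantif.* 8, 926–958.

Li, Y., Zhang, H. and Lin, Q. (2023). Kernel interpolation generalizes poorly. arXiv:2303.15809.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34, 229–253.

Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Stat.* 9, 2475–2527.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

Szabó, B., van der Vaart, A. and van Zanten, H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.* 7, 991–1018.

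Szabó, B., van der Vaart, A. and van Zanten, H. (2015). Honest Bayesian confidence sets for the $L^2$-norm. *J. Statist. Plann. Inference* 166, 36–51.

Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

Wang, W. (2021). On the inference of applying Gaussian process modeling to a deterministic function. *Electron. J. Stat.* 15, 5014–5066. arXiv:2002.01381.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.
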